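# Optimal degree bounds for the Kronecker-power Positivstellensatz on compact spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo proved that a polynomial positive on a compact spectrahedron with nonempty interior is a combination of Kronecker powers of the defining linear matrix with positive semidefinite coefficients, and asked for degree bounds. We determine the worst-case degree up to an absolute constant. If the matrix has size $q$, and $f$ has degree at most $d$ and takes values in $[0,1]$ on the spectrahedron, then $f+\varepsilon$ has a certificate of degree $O(d^2q^2/\varepsilon)$ for $0<\varepsilon\le1$. This bound involves neither the number of variables nor the geometry of the set. For all $q\ge5$ and $d\ge2$ we construct an instance that needs degree $\Omega(d^2q^2/\varepsilon)$ for every $\varepsilon$ below an absolute constant. For such $\varepsilon$, a convex quadratic on the spectral norm ball, with $n=q^2/4$ variables, needs relaxation order $\Theta(n/\varepsilon)$, although its first sum-of-squares relaxation is exact.

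**Key words.** Positivstellensatz, linear matrix inequality, Kronecker power, degree bound, polynomial optimization

## 1. Introduction

A Positivstellensatz expresses the positivity of a polynomial on a set by an algebraic identity. Truncating the identity gives a hierarchy of convex relaxations, whose cost depends on the degree at which the identity first exists.

For scalar constraints this degree has been studied extensively. Blomenhofer et al. [6] obtained matching upper and lower bounds for certificates based on sums of squares (SOS). Among non-SOS certificates, Handelman's theorem [11] on polytopes was made effective by Powers and Reznick [18], and de Klerk and Laurent [8] proved error bounds of order $1/m$ at degree $m$ on the hypercube. Heijmans-Kuryatnikova, Vera and Zuluaga [12] bounded the degree of Krivine–Stengle certificates on general compact sets, with constants and exponents that depend on the constraints.

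In the matrix setting, let $G(x)=A_0+\sum_{i=1}^nx_iA_i$ with real symmetric $q\times q$ matrices $A_i$, and let
$$\mathbf K=\{x\in\mathbb R^n\mid G(x)\succeq0\}.$$
Scherer and Hol [19] gave SOS certificates on such sets, and Anstreicher [2] used Kronecker products of two constraints to strengthen relaxations. Guo [10] introduced the cones
$$\mathcal H_m(G)=\Big\{\lambda_0+\sum_{k=1}^m\langle\Lambda_k,G(x)^{\otimes k}\rangle\ \Big|\ \lambda_0\ge0,\ \Lambda_k\succeq0\Big\}.$$
By [10, Theorem 3.12], if $\mathbf K$ is compact with nonempty interior, then every polynomial positive on $\mathbf K$ lies in some $\mathcal H_m(G)$. The orders of the matrices $\Lambda_k$ do not involve $n$, which makes these certificates attractive when $n$ is much larger than $q$. The value of this feature depends on how large $m$ must be. Bounding $m$ is the first open problem in [10, Section 5].

The closest quantitative results that we know are finite de Finetti theorems. On the set of all $q\times q$ density matrices, Christandl, König, Mitchison and Renner [7] obtained error $O(dq^2/m)$ for objectives of degree $d$. Jeronimo, Wu and Xu [14] improved this to $O(dq/m)$, with optimal dependence on $q$. These theorems allow no further affine constraints. With such constraints, rates of order $m^{-1/2}$ were proved for bilinear problems by Berta, Borderi, Fawzi and Scholz [5], and over general convex bodies by Zeiss, Kossmann, Schwonnek and Plávala [24]. These results measure the error against a norm of a tensor representing the objective. We measure it against the range of the objective on $\mathbf K$ alone.

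*Contributions.* Let $m^\star(q,d,\varepsilon)$ be the least $m$ such that $f+\varepsilon\in\mathcal H_m(G)$ for every $n$, every linear $G$ of size $q$ for which $\mathbf K$ is compact with nonempty interior, and every $f$ of degree at most $d$ with $0\le f\le1$ on $\mathbf K$. We prove that there are absolute constants $c,C,\varepsilon_0>0$ with
$$c\,\frac{d^2q^2}{\varepsilon}\le m^\star(q,d,\varepsilon)\le C\,\frac{d^2q^2}{\varepsilon}\qquad(q\ge5,\ d\ge2,\ 0<\varepsilon\le\varepsilon_0).\tag{1.1}$$
This settles the degree problem of [10] in the linear case, in all three parameters simultaneously.

(i) We construct a convex quadratic on the spectral norm ball of $r\times r$ matrices, $r\ge2$, that needs degree $\Omega(r^2/\varepsilon)$ for $\varepsilon\le\varepsilon_0$ (Theorem 3.5). The separating functional comes from a heat flow on the orthogonal group that runs backward in at least half of the directions.

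(ii) We amplify this example by a factor $d^2$, which gives the lower bound in (1.1) (Theorem 3.6).

(iii) We prove the upper bound in (1.1), for all $q$, $d$ and $0<\varepsilon\le1$ (Theorem 3.11). Since $n$ can be of order $q^2$, the degree is only linear in $n$ for the spectrahedra of largest dimension.

(iv) We deduce that the associated semidefinite programming (SDP) relaxations have worst-case relative error of order $d^2q^2/m$ when $q\ge5$, $d\ge2$ and $m\ge Cd^2q^2$ (Corollary 4.1). We also compare them with the SOS relaxations (Example 4.2).

Several tools are borrowed. The subspace in Lemma 3.2 is of the type found by Kashin [15] and, for matrix norms, by Szarek and Tomczak-Jaegermann [21]. A related use of random quadratic forms against rank-one decompositions appears in [4]. Lemma 3.1 and Proposition 3.7 adapt the purification and coherent-state arguments of [7] and the random purifications of [17, 22]. Proposition 3.7 also uses the splitting of a Gaussian observation [16] and the removal of bias by imaginary noise [20]. The comparison in Lemma 3.8 is a form of Anderson's inequality [1].

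Section 2 fixes notation and states the facts that we quote. Section 3 proves (1.1), Section 4 applies it to optimization, and Section 5 concludes.

## 2. Notation and preliminaries

We write $\mathbb R[x]_m$ for the polynomials of degree at most $m$, and $(m)_k=m(m-1)\cdots(m-k+1)$. A form is a homogeneous polynomial. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^*B)$, and $\|\cdot\|$, $|\cdot|$, $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The real skew-symmetric $r\times r$ matrices form the space $\mathfrak{so}(r)$. The Hermitian $q\times q$ matrices form the real vector space $\mathbb H^q$. Polynomials and linear maps on a real vector space are extended to its complexification without change of notation.

A real Gaussian matrix has independent $N(0,1)$ entries. A complex Gaussian matrix is $(\Xi_1+i\Xi_2)/\sqrt2$, where $\Xi_1,\Xi_2$ are independent real Gaussian matrices. For a scalar random variable $X$, put $\mathsf M_k(X)=(\mathbb E|X|^k)^{1/k}$. The letter $C$ denotes absolute constants that may change from line to line.

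**Assumption 2.1.** The matrix $G(x)$ is linear of size $q$, and $\mathbf K$ is compact with nonempty interior.

**Proposition 2.2** ([9], [23, Chapters 4 and 7]). *Let $\Gamma$ be a real Gaussian $k\times l$ matrix and $g$ a standard Gaussian vector in $\mathbb R^l$.*

*(i) $\mathbb E\|\Gamma\|\le\sqrt k+\sqrt l$.*

*(ii) For a nonempty closed subset $\mathcal T$ of the unit sphere,*
$$\mathbb E\min_{y\in\mathcal T}|\Gamma y|\ge\sqrt{k-1}-\mathbb E\max_{y\in\mathcal T}\langle g,y\rangle.$$

*(iii) A complex Gaussian $q\times q$ matrix $\xi$ satisfies $\mathsf M_j(\|\xi\|)\le C\sqrt{jq}$ for all $j\ge1$.*

**Proposition 2.3** (see [13]). *Let $v$ be a real polynomial of degree at most $2m$ on $\mathbb R^N$.*

*(i) For every Gaussian measure, $\|v\|_{L^2}\le9^m\|v\|_{L^1}$.*

*(ii) For $\gamma=N(0,2I_N)$ and every $z$, we have $|v(z)|\le2^m(4/3)^{N/4}e^{|z|^2/12}\|v\|_{L^2(\gamma)}$.*

Part (i) follows from the hypercontractive inequality $\|v\|_{L^4}\le3^m\|v\|_{L^2}$ and Hölder's inequality. Part (ii) follows from the Cauchy–Schwarz inequality and Mehler's formula $\sum_\alpha2^{-|\alpha|}h_\alpha(z)^2=(4/3)^{N/2}e^{|z|^2/6}$ for the orthonormal Hermite basis of $L^2(\gamma)$.

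**Theorem 2.4** (Banach [3]). *Let $\Phi$ be a real form of degree $k$, and let $Q$ be a positive semidefinite quadratic form with $|\Phi|\le Q^{k/2}$. Then the symmetric $k$-linear form $\check\Phi$ of $\Phi$ satisfies $|\check\Phi(y_1,\dots,y_k)|\le\prod_jQ(y_j)^{1/2}$ for all real $y_1,\dots,y_k$.*

The theorem is usually stated for definite $Q$. The semidefinite case follows by a limit.

## 3. Degree bounds for linear matrix constraints

We prove the lower bound first for quadratics and then for higher degrees. The last subsection proves the upper bound and is independent of the first two.

### 3.1. The lower bound in the quadratic case

We begin with a property shared by all certificates. It is important that the number of columns below does not grow with $m$.

**Lemma 3.1.** *For each $p\in\mathcal H_m(G)$ there is a nonnegative polynomial $w_0$ of degree at most $2m$ on $\mathbb R^{q\times2q}$ such that $p(x)=\mathbb E\,w_0(\Xi)$ for all $x\in\mathbf K$, where the columns of $\Xi$ are independent with law $N(0,G(x))$.*

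*Proof.* It suffices to treat $p=\langle\Lambda,G^{\otimes k}\rangle$ with $\Lambda\succeq0$ and $1\le k\le m$. After averaging, $\Lambda$ commutes with the permutations of the tensor factors. Then so does $B=\Lambda^{1/2}$.

Split $\Xi$ into square blocks $\Xi_1,\Xi_2$, and put $Z=(\Xi_1+i\Xi_2)/\sqrt2$. Then $\mathbb EZ_{ab}Z_{a'b'}=0$ and $\mathbb EZ_{ab}\overline{Z_{a'b'}}=G(x)_{aa'}\delta_{bb'}$. Wick's formula expresses $\mathbb E|\langle B,Z^{\otimes k}\rangle|^2$ as a sum over $k!$ pairings. By the symmetry of $B$, each pairing contributes $\operatorname{tr}(BG(x)^{\otimes k}B)=p(x)$. Take $w_0=|\langle B,Z^{\otimes k}\rangle|^2/k!$. ∎

For a subspace $\mathcal E\subseteq\mathfrak{so}(r)$, let $\mathcal E'$ be its orthogonal complement in $\mathfrak{so}(r)$. Let $\Pi_{\mathcal E}$ and $\Pi_{\mathcal E'}$ be the orthogonal projections of $\mathbb R^{r\times r}$ onto these spaces.

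**Lemma 3.2.** *For every $r\ge2$ there is a subspace $\mathcal E\subseteq\mathfrak{so}(r)$ with $\dim\mathcal E\ge\frac12\dim\mathfrak{so}(r)$ such that*
$$|\Pi_{\mathcal E'}R|^2-\tfrac1{25}|\Pi_{\mathcal E}R|^2\ge-\tfrac4r\|R\|_*^2\qquad\text{for all }R\in\mathbb R^{r\times r}.\tag{3.1}$$

*Proof.* Passing to the skew part does not increase the nuclear norm. So we may assume $R\in\mathfrak{so}(r)$ and $|R|=1$. Let $\mathcal T$ be the set of such $R$ with $\|R\|_*\le\sqrt r/10$. Outside $\mathcal T$, inequality (3.1) holds for every $\mathcal E$. If $\mathcal T$ is empty, take $\mathcal E=\mathfrak{so}(r)$.

Otherwise $r\ge100$. Let $l=r(r-1)/2$ and $k=\lfloor l/2\rfloor$, and let $\Gamma:\mathfrak{so}(r)\to\mathbb R^k$ be Gaussian. A standard Gaussian element $g$ of $\mathfrak{so}(r)$ is the skew part of a real Gaussian matrix. Hence $\mathbb E\|g\|\le2\sqrt r$ and $\mathbb E\max_{\mathcal T}\langle g,R\rangle\le0.2r$. Since $\sqrt{k-1}\ge0.49r$, Proposition 2.2 gives
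$$\mathbb E\min_{\mathcal T}|\Gamma R|\ge0.29r,\qquad\mathbb E\|\Gamma\|\le1.21r.$$
Thus some $\Gamma$ satisfies $\min_{\mathcal T}|\Gamma R|>\|\Gamma\|/5$. Take $\mathcal E=\ker\Gamma$. For $R\in\mathcal T$ we get $|\Pi_{\mathcal E'}R|\ge|\Gamma R|/\|\Gamma\|>1/5$, so the left side of (3.1) is nonnegative. ∎

Fix such a subspace. In the variables $X\in\mathbb R^{r\times r}$, define
$$G_r(X)=\begin{bmatrix}I_r&X^\top\\X&I_r\end{bmatrix},\qquad f_r(X)=\frac1r|\Pi_{\mathcal E}X|^2.\tag{3.2}$$
Then $\mathbf K=\{\|X\|\le1\}$, Assumption 2.1 holds, and $0\le f_r\le1$ on $\mathbf K$.

We now construct the separating functional. Fix $m\ge0$ and put
$$N=4r^2,\qquad M=160(m+N),\qquad\theta=\frac r{4M}.$$
Let $(J_a)$ be the union of orthonormal bases of $\mathcal E$ and $\mathcal E'$. Put $\mu_a=-\theta/25$ if $J_a\in\mathcal E$, and $\mu_a=\theta$ otherwise. For functions of a real matrix $z$ with $r$ rows and any fixed number of columns, define
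$$D_av(z)=\frac d{dt}v(e^{tJ_a}z)\Big|_{t=0}=\langle J_az,\nabla v(z)\rangle,\qquad\mathcal D=\frac12\sum_a\mu_aD_a^2.$$
The operator $\mathcal D$ preserves the forms of each degree, so $e^{t\mathcal D}$ is defined on polynomials. We have $\langle J_az,y\rangle=\langle J_a,yz^\top\rangle$ and $\|yz^\top\|_*\le|y||z|$. Therefore (3.1) gives
$$\sum_a\mu_a\langle J_az,y\rangle^2\ge-\frac{|z|^2|y|^2}M\qquad\text{for all }y,z.\tag{3.3}$$

For a polynomial $p$ on $\mathbb R^{r\times r}$, set
$$L(p)=(e^{\mathcal D}p)(I_r/\sqrt2).$$
Then $L(1)=1$. The flow $e^{t\mathcal D}$ does not preserve positivity. However, by (3.3), adding half the Euclidean Laplacian $\Delta$ makes its generator elliptic inside a large ball. Lemma 3.1 supplies this Laplacian.

**Proposition 3.3.** *Every $p\in\mathcal H_m(G_r)$ satisfies $L(p)\ge-p(0)$.*

*Proof.* Identify $\mathbb R^{r\times4r}$ with $\mathbb R^N$, and let $\gamma=N(0,2I_N)$. Let $v$ be a nonnegative polynomial of degree at most $2m$ on this space. The operators $\mathcal D$ and $\Delta$ commute. Hence
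$$u_t=e^{t\Delta/2}e^{t\mathcal D}v\qquad(0\le t\le1)$$
solves $\partial_tu=(\mathcal D+\Delta/2)u$. We first bound $|u_t|$, then bound $u_1$ from below, and finally apply the result to $p$.

*Step 1.* Each $D_a$ is skew-adjoint in $L^2(\gamma)$, and $J_az$ is orthogonal to $z$. Let $h$ be a polynomial of degree at most $2m$, and let $\nabla^{\rm tan}h$ be the component of $\nabla h$ orthogonal to $z$. By (3.3),
$$\langle\mathcal Dh,h\rangle_{L^2(\gamma)}\le\frac1{2M}\int|z|^2|\nabla^{\rm tan}h|^2\,d\gamma\le\frac{2m(2m+N-2)}{2M}\|h\|_{L^2(\gamma)}^2\le m\|h\|_{L^2(\gamma)}^2.$$
The middle inequality holds because, on each sphere centered at $0$, $h$ is a sum of spherical harmonics of degree at most $2m$. It follows that $\|e^{t\mathcal D}v\|_{L^2(\gamma)}\le e^m\|v\|_{L^2(\gamma)}$.

The operator $e^{t\Delta/2}$ is convolution with $N(0,tI_N)$. For $0\le\beta<1/2$, this convolution sends $e^{\beta|z|^2}$ to $(1-2\beta t)^{-N/2}e^{\beta|z|^2/(1-2\beta t)}$. Taking $\beta=1/12$ and using Proposition 2.3(ii), we obtain
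$$|u_t(z)|\le\kappa e^{|z|^2/10},\qquad\kappa=(2e)^m(4/3)^{N/4}(6/5)^{N/2}\|v\|_{L^2(\gamma)}.\tag{3.4}$$

*Step 2.* Let $\psi_t(z)=(1-t/4)^{-N/2}e^{|z|^2/(8-2t)}$. This function solves $\partial_t\psi=\Delta\psi/2$. It is radial, so $\mathcal D\psi_t=0$. Hence
$$\chi_t=u_t+\kappa e^{-M/40}\psi_t$$
solves $\partial_t\chi=(\mathcal D+\Delta/2)\chi$. Clearly $\chi_0\ge0$. Since $\psi_t\ge e^{|z|^2/8}$, inequality (3.4) gives $\chi_t(z)\ge0$ whenever $|z|^2\ge M$.

On the ball $|z|^2\le M$, the second-order coefficient matrix of $\mathcal D+\Delta/2$ is positive semidefinite by (3.3), and there is no zeroth-order term. Suppose that, for some $\delta>0$, the function $\chi_t(z)+\delta t$ has a negative minimum over $0\le t\le1$ and $|z|^2\le M$. At a minimizer we have $t>0$ and $|z|^2<M$. There $(\mathcal D+\Delta/2)\chi\ge0$ and $\partial_t\chi\le-\delta$, a contradiction. So $\chi\ge0$ everywhere, and
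$$u_1(z)\ge-\kappa e^{-M/40}(4/3)^{N/2}e^{|z|^2/6}.\tag{3.5}$$

*Step 3.* Take $w_0$ from Lemma 3.1, and put
$$w_\xi(z)=w_0\Big(\begin{bmatrix}\xi\\z/\sqrt2\end{bmatrix}\Big),\qquad\xi,z\in\mathbb R^{r\times4r}.$$
Let $\xi,\eta$ be independent real Gaussian matrices of this shape. If $U$ is orthogonal, then stacking $\xi$ on $(U\xi+\eta)/\sqrt2$ gives independent columns with covariance $G_r(U/\sqrt2)$. Thus
$$p(U/\sqrt2)=\mathbb E\,(e^{\Delta/2}w_\xi)(U\xi).$$
Similarly, $p(0)=\mathbb E\int w_\xi\,d\gamma$.

The operators $D_a$ are tangent to the orbit $\{U/\sqrt2\mid U^\top U=I_r\}$, so $L(p)$ depends only on the values of $p$ on this orbit. They also commute with right multiplication of the argument by a fixed matrix. Consequently
$$L(p)=\mathbb E\,(e^{\mathcal D}e^{\Delta/2}w_\xi)(\xi).$$
Apply (3.5) with $v=w_\xi$ and $z=\xi$. By the Cauchy–Schwarz inequality and Proposition 2.3(i) in the variables $(\xi,z)$,
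$$\mathbb E\big[e^{|\xi|^2/6}\|w_\xi\|_{L^2(\gamma)}\big]\le3^{N/4}\big(\mathbb E\|w_\xi\|_{L^2(\gamma)}^2\big)^{1/2}\le3^{N/4}9^mp(0).$$
Since $(4/3)^{3/4}(6/5)^{1/2}3^{1/4}<2$ and $18e<e^4$, we conclude that
$$L(p)\ge-(18e)^m2^Ne^{-4(m+N)}p(0)\ge-p(0).\qquad∎$$

**Proposition 3.4.** *We have $L(f_r)\le-\theta r/800$.*

*Proof.* Put
$$B=\sum_a\mu_aJ_a^2,\qquad Q=\tfrac12(B\otimes I+I\otimes B),\qquad\Omega=\sum_a\mu_aJ_a\otimes J_a,\qquad\Omega_{\mathcal E}=\sum_{J_a\in\mathcal E}J_a\otimes J_a.$$
Entrywise, $D_a(X\otimes X)=(J_a\otimes I+I\otimes J_a)(X\otimes X)$. Hence $\mathcal D(X\otimes X)=(Q+\Omega)(X\otimes X)$. As $f_r(X)=\langle\Omega_{\mathcal E},X\otimes X\rangle/r$, we get
$$L(f_r)=\frac1{2r}\langle\Omega_{\mathcal E},e^{Q+\Omega}\rangle.$$

Write $s=\dim\mathcal E$. Then
$$s\ge r^2/8,\qquad|\Omega_{\mathcal E}|=\sqrt s,\qquad\langle\Omega_{\mathcal E},\Omega\rangle=-\theta s/25,\qquad\|\Omega\|\le|\Omega|\le\theta\sqrt{2s}\le\theta r.$$
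The identity $\sum_aJ_a^\top J_a=\frac{r-1}2I$ gives $\|Q\|\le\theta r$. The matrix $B$ is symmetric, so $e^Q=e^{B/2}\otimes e^{B/2}$ is orthogonal to $\Omega_{\mathcal E}$. Duhamel's formula $e^{Q+\Omega}-e^Q=\int_0^1e^{t(Q+\Omega)}\Omega e^{(1-t)Q}dt$ yields
$$|e^{Q+\Omega}-e^Q-\Omega|\le(e^{2\theta r}-1)|\Omega|.$$
Since $\theta r\le1/2560$, we have $\sqrt2(e^{2\theta r}-1)\le1/50$. Therefore
$$L(f_r)\le\frac1{2r}\Big(-\frac{\theta s}{25}+\frac{\theta s}{50}\Big)\le-\frac{\theta r}{800}.\qquad∎$$

The two propositions give the quadratic lower bound.

**Theorem 3.5.** *Let $r\ge2$ and $m\ge0$. If $f_r+\varepsilon\in\mathcal H_m(G_r)$, then*
$$\varepsilon\ge2^{-20}\frac{r^2}{m+4r^2}.$$

*Proof.* Propositions 3.3 and 3.4 give $\varepsilon-\theta r/800\ge L(f_r+\varepsilon)\ge-\varepsilon$. Hence $\varepsilon\ge\theta r/1600=r^2/(1024000(m+4r^2))$. ∎

### 3.2. The lower bound in higher degree

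To gain the factor $d^2$, we take a cone over the spectral norm ball and place a copy of $f_r$ close to its apex.

**Theorem 3.6.** *Let $q\ge5$ and $d\ge2$. There are a matrix $G$ satisfying Assumption 2.1 and a polynomial $f$ of degree at most $d$, with $\min_{\mathbf K}f=0$ and $\max_{\mathbf K}f\le1$, such that for all $m\ge0$ and $\varepsilon\ge0$,*
$$f+\varepsilon\in\mathcal H_m(G)\quad\Longrightarrow\quad\varepsilon\ge2^{-28}\frac{d^2q^2}{m+d^2q^2}.$$
*In particular, $m^\star(q,d,\varepsilon)\ge2^{-29}d^2q^2/\varepsilon$ for $0<\varepsilon\le2^{-29}$.*

*Proof.* Let $r=\lfloor(q-1)/2\rfloor\ge q/3$ and $k=\lfloor d/2\rfloor\ge d/3$. With the Chebyshev polynomial $T_k$, put
$$\varphi(\tau)=\tfrac14\big(1-T_k(1-2\tau)\big)^2.$$
This polynomial has degree $2k$, is divisible by $\tau^2$, and maps $[0,1]$ into $[0,1]$. It equals $1$ at $\tau_0=\sin^2(\pi/2k)\le\pi^2/(4k^2)$. Define
$$G(\tau,X)=\operatorname{diag}\Big(\begin{bmatrix}\tau I_r&X^\top\\X&\tau I_r\end{bmatrix},\,(1-\tau)I_{q-2r}\Big),\qquad f(\tau,X)=\frac{\varphi(\tau)}{\tau^2}f_r(X).$$
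Then $\mathbf K=\{\|X\|\le\tau\le1\}$ and $\deg f=2k$. On $\mathbf K$ we have $0\le f\le1$, and $f$ vanishes at $X=0$.

Suppose that $f+\varepsilon\in\mathcal H_m(G)$, so that $m\ge2k$. Substituting $\tau X$ for $X$ turns $G$ into $\operatorname{diag}(\tau G_r(X),(1-\tau)I)$. Expand its Kronecker powers by blocks. The certificate becomes a sum of terms $\tau^j(1-\tau)^ip_{ij}(X)$, with $i+j\le m$ and $p_{ij}\in\mathcal H_j(G_r)$. Multiply each term by $(\tau+(1-\tau))^{m-i-j}$. Since the cones $\mathcal H_j(G_r)$ increase with $j$, this gives
$$\varphi(\tau)f_r(X)+\varepsilon=\sum_{j=0}^m\binom mj\tau^j(1-\tau)^{m-j}p_j(X),\qquad p_j\in\mathcal H_j(G_r).$$

Let $b_0,\dots,b_m$ be the coefficients of $\varphi$ in this Bernstein basis. Comparing coefficients gives $p_j=b_jf_r+\varepsilon$. Therefore $b_j\le2^{20}\varepsilon(j/r^2+4)$, by Theorem 3.5 if $b_j>0$ and trivially otherwise. Evaluating at $\tau_0$, we obtain
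$$1=\varphi(\tau_0)\le2^{20}\varepsilon\Big(\frac{m\tau_0}{r^2}+4\Big)\le2^{20}\varepsilon\Big(\frac{200m}{d^2q^2}+4\Big).$$
Both claims follow. ∎

### 3.3. The upper bound

Suppose that Assumption 2.1 holds. We first normalize $G$. Replacing $G$ by $R^\top GR$ can only shrink $\mathcal H_m(G)$, so we may make any such replacement that preserves $\mathbf K$ and does not increase $q$.

Let $u$ be an interior point of $\mathbf K$, and let $G(u)v=0$. The affine function $v^\top G(x)v$ is nonnegative near $u$ and vanishes at $u$, so it is zero. Hence $G(x)v=0$ on $\mathbf K$, and thus everywhere. After removing this common kernel, we have $G(u)\succ0$.

Now choose $u$ to maximize $\det G$ on $\mathbf K$. Then $\operatorname{tr}(G(u)^{-1}A_i)=0$ for $i\ge1$. Replacing $G$ by $q^{-1}G(u)^{-1/2}G\,G(u)^{-1/2}$, we may assume that
$$\operatorname{tr}G(x)=1\ \text{ for all }x,\qquad G(u)=I/q.\tag{3.6}$$

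Let $V\subseteq\mathbb H^q$ be the real span of the matrices $G(x)$. It contains $I$. Since $\mathbf K$ contains no line, $G$ is an affine bijection from $\mathbb R^n$ onto $\{X\in V\mid\operatorname{tr}X=1\}$. So if $\deg f\le d$ and $0\le f\le1$ on $\mathbf K$, there is a form $F$ of degree $d$ on $V$ with
$$F(G(x))=f(x),\qquad0\le F(X)\le(\operatorname{tr}X)^d\quad\text{for }X\in V,\ X\succeq0.\tag{3.7}$$

In this subsection, $L$ denotes an arbitrary linear functional on $\mathbb R[x]_m$ with
$$L(1)=1,\qquad L(G^{\otimes m})\succeq0,\tag{3.8}$$
where $L$ is applied entrywise. We represent $L$ by random matrices.

Let $\xi_1,\xi_2,\xi_3,\zeta$ be independent complex Gaussian $q\times q$ matrices. Given a random matrix $Z_0$ independent of them, define
$$Z_j=Z_0+\xi_j-\tfrac13(\xi_1+\xi_2+\xi_3),\qquad Y_j=Z_jZ_j^*\qquad(j=1,2,3),$$
$$\widehat Y=(Z_3+i\zeta)(Z_3^*+i\zeta^*)=Y_3-\zeta\zeta^*+i(Z_3\zeta^*+\zeta Z_3^*).$$
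Let $\mathcal F$ be the $\sigma$-algebra generated by $Z_1$ and $Z_2$.

**Proposition 3.7.** *Under (3.6) and (3.8), one can choose $Z_0$, with all moments finite, so that the following hold.*

*(i) $\mathbb E\,p(\widehat Y)=3^{-k}(m)_kL(p(G))$ for every form $p$ of degree $k\le m$ on $\mathbb H^q$.*

*(ii) $\mathbb E[p(\widehat Y)\mid\mathcal F]=0$ for every form $p$ on $\mathbb H^q$ that vanishes on $V$.*

*(iii) $\mathsf M_k(\operatorname{tr}Y_3)\le m/3+q^2+k$ for every integer $k\ge1$.*

*Proof.* We first lift $L$ to smooth functions $g$ of $W\in\mathbb C^{q\times q}$. Let $dU$ be the Haar probability measure on the unitary group. Consider the homogeneous term of degree $2m$ in the Taylor expansion at $0$ of
$$e^{3|W|^2}\int g(WU)\,dU.$$
It is invariant under $W\mapsto WU$. By the first fundamental theorem of invariant theory, it equals $p_g(WW^*)$ for a unique form $p_g$ of degree $m$ on $\mathbb H^q$. Set
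$$\widetilde L(g)=3^{-m}m!\,L(p_g(G)).$$
This is a fixed linear combination of derivatives of $g$ at $0$, so it commutes with the Gaussian integrals below.

Let $p$ be a form of degree $k$. Since $\operatorname{tr}G=1$,
$$\widetilde L(p(WW^*))=3^{-k}(m)_kL(p(G)),\tag{3.9}$$
where the right side is read as $0$ for $k>m$. Moreover, the form associated with $p(WW^*)g(W)$ is a multiple of $p$. Hence
$$\widetilde L\big(p(WW^*)g(W)\big)=0\quad\text{for all smooth }g\text{, if }p\text{ vanishes on }V.\tag{3.10}$$

Define $\rho(Z)=\widetilde L\big(W\mapsto(3/\pi)^{q^2}e^{-3|Z-W|^2}\big)$. Its integral is $\widetilde L(1)=1$. We claim that $\rho\ge0$. For this kernel, the relevant Taylor term is a positive constant times
$$e^{-3|Z|^2}\int|\operatorname{tr}(Z^*WU)|^{2m}dU.$$
Decompose $U^{\otimes m}$ into irreducible representations of dimensions $d_\lambda$ and multiplicities $n_\lambda$. Let $\Upsilon\succeq0$ act as the scalar $n_\lambda/d_\lambda$ on each isotypic component. The matrix $B=(Z^*W)^{\otimes m}$ lies in the span of the matrices $U^{\otimes m}$. Schur's orthogonality relations therefore give
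$$\int|\operatorname{tr}(BU^{\otimes m})|^2dU=\operatorname{tr}(\Upsilon BB^*)=\big\langle Z^{\otimes m}\Upsilon(Z^*)^{\otimes m},(WW^*)^{\otimes m}\big\rangle.$$
By (3.8), $\rho\ge0$. Let $Z_0$ have density $\rho$. This density is a polynomial times $e^{-3|Z|^2}$, so all moments are finite.

If $Z_0$ instead had density $(3/\pi)^{q^2}e^{-3|Z-W|^2}$, then $(Z_1,Z_2,Z_3)$ would have the law of $(W+\xi_1,W+\xi_2,W+\xi_3)$. Thus, for measurable $h$ of polynomial growth,
$$\mathbb E\,h(Z_1,Z_2,Z_3,\zeta)=\widetilde L\big(W\mapsto\mathbb E\,h(W+\xi_1,W+\xi_2,W+\xi_3,\zeta)\big).\tag{3.11}$$

For real $t$, the quantity $\mathbb E\,p\big((W+\xi_3+t\zeta)(W^*+\xi_3^*+t\zeta^*)\big)$ is a polynomial in the total variance $1+t^2$, with constant term $p(WW^*)$. This polynomial identity in $t$ also holds at $t=i$, where the value is $p(WW^*)$. For bounded measurable $h$, equation (3.11) now gives
$$\mathbb E\big[h(Z_1,Z_2)p(\widehat Y)\big]=\widetilde L\big(p(WW^*)\,\mathbb E\,h(W+\xi_1,W+\xi_2)\big).$$
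So (i) follows from (3.9), and (ii) follows from (3.10).

Finally, the moments of the noncentral chi-square distribution are
$$\mathbb E|W+\xi_3|^{2k}=\sum_{j=0}^k\binom kj(q^2+k-1)_{k-j}|W|^{2j}.$$
By (3.9), $0\le\widetilde L(|W|^{2j})\le(m/3)^j$. Hence (3.11) gives $\mathbb E(\operatorname{tr}Y_3)^k\le(m/3+q^2+k)^k$. ∎

We next need a projection onto $V$ that does not amplify Gaussian noise. For $S\succ0$, define a norm on $\mathbb H^q$ by
$$\|H\|_S=\max_{v\in\mathbb C^q,\ |v|=1}\frac{|v^*Hv|}{2\sqrt{v^*Sv}}.$$

**Lemma 3.8.** *For each Hermitian $S\succ0$ there is a linear projection $P_S$ of $\mathbb H^q$ onto $V$ such that, for every $A\in\mathbb C^{q\times q}$, every $k\ge1$ and a complex Gaussian matrix $\eta$,*
$$\mathsf M_k\big(\|P_S(A\eta^*+\eta A^*)\|_S\big)\le\|S^{-1/2}A\|\,\mathsf M_k(\|\eta\|).$$
*The projection depends continuously on $S$, and $|P_SH|\le(\|S\|\|S^{-1}\|)^{1/2}|H|$.*

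*Proof.* Write $g_A=A\eta^*+\eta A^*$ and $g=g_{S^{1/2}}$. For $B\in\mathbb H^q$, the variance of $\langle B,g_A\rangle$ is $2\operatorname{tr}(BAA^*B)$. So $g$ is a nondegenerate Gaussian element of $\mathbb H^q$, and its covariance has condition number at most $\|S\|\|S^{-1}\|$. Let $P_S$ be the orthogonal projection onto $V$ for the inner product in which $g$ is standard. This gives the last sentence of the lemma.

Let $\kappa=\|S^{-1/2}A\|$. Then $AA^*\preceq\kappa^2S$, so $\kappa g$ has the law of $g_A$ plus an independent centered Gaussian. Also, $g$ is the sum of the independent centered Gaussians $P_Sg$ and $g-P_Sg$. Two applications of Jensen's inequality give
$$\mathsf M_k(\|P_Sg_A\|_S)\le\kappa\,\mathsf M_k(\|P_Sg\|_S)\le\kappa\,\mathsf M_k(\|g\|_S).$$
Finally, $|v^*gv|\le2\|\eta\||v||S^{1/2}v|$, so $\|g\|_S\le\|\eta\|$. ∎

From now on, put
$$S=Y_1+qI,\qquad P=P_S,\qquad\overline Y=\mathbb E[\widehat Y\mid\mathcal F]=\mathbb E[Y_3\mid\mathcal F]-qI.$$
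Proposition 3.7(ii), applied to linear forms, shows that $\overline Y\in V$. Define $b>0$ and $T,H_1,H_2\in V$ by
$$b^2=2q+\mathbb E\big[\|\xi_1-\xi_3\|^2\mid\mathcal F\big],\qquad T=\overline Y+b^2I,\qquad H_1+iH_2=P\widehat Y-\overline Y.$$

**Proposition 3.9.** *We have $T\succeq S/2\succ0$ and $\mathbb E[H_1+iH_2\mid\mathcal F]=0$. For all $k\ge2$,*
$$\mathsf M_k(b)\le C\sqrt{kq},\qquad\mathsf M_k\big(\|H_1\|_T+\|H_2\|_T\big)\le Ck\sqrt q.$$

*Proof.* Since $Z_1=Z_3+\xi_1-\xi_3$, we have $Y_1\preceq2Y_3+2\|\xi_1-\xi_3\|^2I$. Conditioning on $\mathcal F$ gives $S\preceq2T$. Hence $\|\cdot\|_T\le\sqrt2\|\cdot\|_S$. The conditional mean of $H_1+iH_2$ vanishes because $P$ is $\mathcal F$-measurable and fixes $\overline Y$. The bound on $b$ follows from Jensen's inequality and Proposition 2.2(iii).

Suppose that $A=\alpha Z_1+\beta\xi$, where $|\alpha|,|\beta|\le2$ are constants and $\xi$ is a complex Gaussian matrix, possibly dependent on $Z_1$. Let $\eta$ be a complex Gaussian matrix independent of $(Z_1,A)$. Then $\|S^{-1/2}A\|\le2+2\|\xi\|/\sqrt q$. Applying Lemma 3.8 conditionally on $(Z_1,A)$, and then Proposition 2.2(iii), gives
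$$\mathsf M_k\big(\|P(A\eta^*+\eta A^*)\|_S\big)\le Ck\sqrt q.\tag{3.12}$$

Let $\zeta'$ be a further independent complex Gaussian matrix. We use (3.12) in three cases:

| $A\eta^*+\eta A^*$ | $A$ | $\eta$ |
|---|---|---|
| $Y_3-Y_2$ | $(Z_2+Z_3)/\sqrt2=\sqrt2Z_1+(\xi_2+\xi_3-2\xi_1)/\sqrt2$ | $(\xi_3-\xi_2)/\sqrt2$ |
| $\zeta\zeta^*-\zeta'\zeta'^*$ | $(\zeta+\zeta')/\sqrt2$ | $(\zeta-\zeta')/\sqrt2$ |
| $Z_3\zeta^*+\zeta Z_3^*$ | $Z_3=Z_1+\xi_3-\xi_1$ | $\zeta$ |

In the first case, $\eta$ is independent of $(Z_0,\xi_1,\xi_2+\xi_3)$, which determines $(Z_1,A)$. The required independence is immediate in the other two cases.

The third case bounds $H_2=P(Z_3\zeta^*+\zeta Z_3^*)$. For $H_1$, use $\overline Y=P\overline Y$ to write
$$H_1=P(Y_3-Y_2)-\mathbb E[P(Y_3-Y_2)\mid\mathcal F]-\mathbb E[P(\zeta\zeta^*-\zeta'\zeta'^*)\mid Z_1,\zeta].$$
The norm $\|\cdot\|_S$ depends only on $Z_1$. So the first two cases and the conditional Jensen inequality bound all three terms. ∎

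The last ingredient is a deterministic inequality of Bernstein type.

**Lemma 3.10.** *Let $F$ satisfy (3.7). Let $T,H_1,H_2\in V$ with $T\succ0$, and let $b\ge0$. Put*
$$H=H_1+iH_2,\qquad a=\sqrt{\operatorname{tr}T},\qquad R=\sqrt q\,\big(2\|H_1\|_T+2\|H_2\|_T+b\big).$$
*Then, with $F'(T)$ the derivative of $F$ at $T$,*
$$\big|F(T+H-b^2I)-F(T)-F'(T)H\big|\le\sum_{k=2}^{2d}\binom{2d}ka^{2d-k}R^k.$$

*Proof.* Let $h=\|H_1\|_T+\|H_2\|_T$. Define a quadratic map $\Theta:\mathbb R^4\to V$ by
$$\Theta(y)=y_0^2T+y_0(y_1H_1+y_2H_2)+\big(h^2(y_1^2+y_2^2)+y_3^2\big)I.$$
For every unit vector $v$,
$$v^*\Theta(y)v\ge\Big(|y_0|\sqrt{v^*Tv}-h\sqrt{y_1^2+y_2^2}\Big)^2\ge0.$$
Hence $Q=\operatorname{tr}\Theta$ is positive semidefinite, and $\Phi=F\circ\Theta$ satisfies $|\Phi|\le Q^d$. On the standard basis $e_0,\dots,e_3$, the values of $Q^{1/2}$ are $a$, $h\sqrt q$, $h\sqrt q$ and $\sqrt q$.

For $\omega=e_1+ie_2+ibe_3$, we have $\Theta(e_0+t\omega)=T+tH-t^2b^2I$. Expand $\Phi(e_0+t\omega)$ multilinearly in $e_0,\dots,e_3$ and apply Theorem 2.4. The coefficient of $t^k$ has modulus at most $\binom{2d}ka^{2d-k}R^k$. The coefficients of $t^0$ and $t^1$ are $F(T)$ and $F'(T)H$. Setting $t=1$ proves the claim. ∎

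We can now prove that the lower bound of Theorem 3.6 has the right order.

**Theorem 3.11.** *There is an absolute constant $C_0$ with the following property. Suppose that Assumption 2.1 holds, that $d\ge1$ and $\deg f\le d$, and that $0\le f\le1$ on $\mathbf K$. If $0<\varepsilon\le1$ and $m\ge C_0d^2q^2/\varepsilon$, then $f+\varepsilon\in\mathcal H_m(G)$.*

*Proof.* Normalize $G$ as in (3.6). The cone $\{\langle\Lambda,G^{\otimes m}\rangle\mid\Lambda\succeq0\}$ is contained in $\mathcal H_m(G)$. It is closed, because the value of $\langle\Lambda,G^{\otimes m}\rangle$ at $u$ is $q^{-m}\operatorname{tr}\Lambda$.

Suppose that $f+\varepsilon$ is not in this cone. Then some functional $L$ has $L(G^{\otimes m})\succeq0$ and $L(f+\varepsilon)<0$. The entries of $G^{\otimes m}$ span $\mathbb R[x]_m$, so $L(G^{\otimes m})\ne0$. Its trace $L(1)$ is therefore positive. After scaling, (3.8) holds and $L(f)<-\varepsilon$.

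Use the random matrices constructed above, and fix a deterministic projection $P_0$ of $\mathbb H^q$ onto $V$. The random form $F\circ P-F\circ P_0$ has degree $d$ and vanishes on $V$. Its coordinates in a fixed basis of such forms are $\mathcal F$-measurable, and they have all moments by Lemma 3.8. Proposition 3.7(ii) and (i) give
$$\mathbb E\,F(P\widehat Y)=\mathbb E\,F(P_0\widehat Y)=3^{-d}(m)_dL(f).$$

We have $P\widehat Y=T+H-b^2I$, where $H=H_1+iH_2$ and $T$ is $\mathcal F$-measurable. By Proposition 3.9, $F(T)\ge0$ and $\mathbb E[F'(T)H]=0$. Lemma 3.10 now yields
$$3^{-d}(m)_dL(f)\ge-\sum_{k=2}^{2d}\binom{2d}k\mathbb E[a^{2d-k}R^k].\tag{3.13}$$

Since $a^2\le\mathbb E[\operatorname{tr}Y_3\mid\mathcal F]+qb^2$, Propositions 3.7(iii) and 3.9 give
$$\mathsf M_{4d}(a)^2\le\alpha^2:=m/3+C_1dq^2,\qquad\mathsf M_{2k}(R)\le Ckq,$$
with an absolute constant $C_1$. By the Cauchy–Schwarz inequality, $\mathbb E[a^{2d-k}R^k]\le\alpha^{2d-k}(Ckq)^k$. Also $\binom{2d}k\le(2ed/k)^k$. So the sum in (3.13) is at most
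$$\alpha^{2d}\sum_{k=2}^{2d}\Big(\frac{C_2dq}{\sqrt m}\Big)^k,$$
with an absolute constant $C_2$. If $C_0$ is large enough, then $C_2dq/\sqrt m\le1/2$ and
$$\frac{\alpha^{2d}}{3^{-d}(m)_d}\le\Big(\frac{m+3C_1dq^2}{m-d}\Big)^d\le2.$$
Thus $L(f)\ge-4C_2^2d^2q^2/m$. For $C_0\ge4C_2^2$, this contradicts $L(f)<-\varepsilon$. ∎

Theorems 3.6 and 3.11 together prove (1.1).

## 4. Applications to polynomial optimization with linear matrix constraints

Let $f^\star$ and $f_{\max}$ be the minimum and maximum of $f$ on $\mathbf K$. The SDP relaxation of order $m$ in [10] has the value
$$f_m^\star=\sup\{\lambda\in\mathbb R\mid f-\lambda\in\mathcal H_m(G)\}.$$

### 4.1. Worst-case error of the SDP relaxations

It was shown in [10, Section 4] that $f_m^\star$ converges to $f^\star$, and that the convergence need not be finite. Our bounds give the worst-case rate.

**Corollary 4.1.** *(i) Suppose that Assumption 2.1 holds, $d\ge1$, $\deg f\le d$ and $m\ge C_0d^2q^2$. Then*
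$$f^\star-f_m^\star\le C_0\frac{d^2q^2}m\,(f_{\max}-f^\star).$$

*(ii) For all $q\ge5$ and $d\ge2$, there is one instance satisfying Assumption 2.1, with nonconstant $f$ of degree at most $d$, such that*
$$f^\star-f_m^\star\ge2^{-28}\frac{d^2q^2}{m+d^2q^2}\,(f_{\max}-f^\star)\qquad\text{for every }m.$$

*Proof.* Part (i) is trivial for constant $f$. Otherwise apply Theorem 3.11 to $(f-f^\star)/(f_{\max}-f^\star)$ with $\varepsilon=C_0d^2q^2/m$. Part (ii) follows from Theorem 3.6. ∎

For the instance in (ii), the relative error stays above an absolute constant at all orders $m\le d^2q^2$.

### 4.2. Comparison with the SOS relaxations

In [10, Example 4.11], where $n$ is of order $q^2$, the Kronecker relaxation of order two is numerically exact and much cheaper than the SOS relaxation. The next example shows that the opposite can happen in the same regime.

**Example 4.2.** Minimize the convex quadratic $f_r$ of (3.2) subject to $G_r(X)\succeq0$. Here $q=2r$, $n=r^2$ and $f^\star=0$. Since $f_r$ is a sum of squares of linear forms, the first SOS relaxation based on [19] is exact. Its matrix variables have orders $n+1$ and $q$.

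Now let $0<\varepsilon\le2^{-23}$. By Theorem 3.5, the inequality $f_m^\star\ge-\varepsilon$ requires $m\ge2^{-21}n/\varepsilon$. By Theorem 3.11, $m\ge16C_0n/\varepsilon$ suffices. The required order is therefore $\Theta(n/\varepsilon)$, and the largest matrix variable in the formulation of [10] has order $q^{\Theta(n/\varepsilon)}$.

**Remark 4.3.** The dilated matrix $\operatorname{diag}(G,I-G)$, used in [10] for nonlinear constraints, does not help in Example 4.2. The matrix $G=G_r/2$ satisfies $0\preceq G\preceq I$ on $\mathbf K$, and $I-G=JGJ$ for $J=\operatorname{diag}(I_r,-I_r)$. Every diagonal block of $\operatorname{diag}(G,I-G)^{\otimes k}$ is therefore congruent to $G^{\otimes k}$, so the truncated cones are unchanged.

## 5. Conclusions

For compact spectrahedra with nonempty interior, the worst-case degree of Kronecker-power certificates is of order $d^2q^2/\varepsilon$ when $q\ge5$, $d\ge2$ and $\varepsilon$ is below an absolute constant. Thus the degree, like the size of the coefficient matrices at a given degree, can be bounded without reference to $n$. When $n$ is of order $q^2$, however, the degree can grow linearly with $n$ even for a convex quadratic objective.

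We have not optimized the constants, and the lower bounds say little about small instances. The joint dependence on $n$ and $q$ when $n$ is much smaller than $q^2$ is not determined here, and we give no upper bound for nonlinear $G$. It would also be interesting to know whether Theorem 3.5 persists for every linear matrix, of any size, that defines the spectral norm ball.
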